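# Stochastic Protection under Exact Nonlinear Queries: What Polynomial Statistics Reveal about Continuous Data

Claude

*Autonomous unpublished manuscript*

A statistical database may publish exact answers to a list of queries fixed in advance and answer all others from perturbed data. We bound the disclosure caused by exact answers to arbitrary polynomial queries, against every method of inference. Let the list have algebraic rank $k$, and let $D$ be the sum of the degrees in a basis. If the $n$ confidential entries are independent and normal with variance $\tau^2$, the answers carry at most $\frac k2\log(1+\tau^2/\sigma^2)+7D$ nats about the data at resolution $\sigma$. The first term is the exact value for $k$ independent linear queries, and the bound depends neither on $n$ nor on the coefficients. Consequently the posterior is within mean squared Wasserstein distance $O(\tau^2D)$ of the prior. A distribution-preserving perturbation of such data can therefore be made consistent with all the answers at a cost independent of $n$. For possibly dependent data in the unit cube with bounded conditional densities, we prove a similar information bound with a logarithmic factor, and allow medians and other order statistics. In both models we bound the expected number of records that lose stochastic protection. One query of degree $d$ can reveal on the order of $\sqrt d$ leading bits of uniform data, so a power of the degree is unavoidable in the second model.

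*Subject classifications:* statistical databases; database security; nonlinear queries; consistent perturbation; mutual information; waist inequalities.

## 1. Introduction

A database manager (DBM) can protect confidential numerical records by declining some queries or by answering from distorted data. Nunez et al. (2007) proposed a hybrid of the two. A set of important queries is chosen at a design stage and answered exactly. A perturbed database that reproduces these answers then serves every other request. The goal is *stochastic protection*: a user should be unable to place an individual value in a short interval with high probability.

Many important queries, such as variances, correlations and regression coefficients, are nonlinear. Nunez et al. exclude disclosures obtained from linear combinations of the answers. To deal with other inferences, they compute the range of each entry over all consistent databases and assume that the user's belief is uniform on that range. A user who applies Bayes' rule need not hold this belief. The question underlying the hybrid therefore remains: how much can be learned from exact answers to nonlinear queries?

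Earlier guarantees for real-valued data concern special query types. Auditing methods treat SUM, MAX and MIN queries (Chin and Ozsoyoglu 1982, Kenthapadi et al. 2005, Nabar et al. 2006). Bhaskar et al. (2011) obtain noiseless privacy for linear queries on normal data. Differential privacy with invariants (Gong and Meng 2020, Gao et al. 2022) limits what is disclosed in addition to the exact answers, but does not bound what those answers disclose.

One might expect $k$ answers to use up about $k$ of the $n$ degrees of freedom. This is false for general nonlinear queries, because a real number has infinitely many digits. A single continuous query can locate the entire database to any prescribed accuracy with high probability (Krieg et al. 2024, Remark 5). In geometric terms, the databases consistent with the answers form a fiber of the query map. Every continuous map has *some* large fiber (Gromov 2003), yet almost all of the mass can lie on tiny fibers (Alpert and Guth 2015). The DBM needs the *typical* fiber to be large.

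We show that counting degrees of freedom is valid for polynomial queries on normal data, up to a constant factor, if each query is charged its degree. Up to a logarithm, it is also valid for a broad class of bounded data. For one query on normal data, a bound of this general kind can be assembled from Carbery and Wright (2001) and Kane (2011). The difficulty with many queries is that they may be arbitrarily close to algebraically dependent. Regularity estimates for polynomial images of measures require a quantitative nondegeneracy parameter (see Kosov and Zhukova 2026). Our bounds require none, and we know of no earlier bound for general polynomial queries that is linear in their rank and free of both the dimension and the coefficients.

The proofs move the database along the *complex* fiber of the query map. The use of a martingale on a complex fiber to decompose a Gaussian measure is due to Klartag (2018), who proved a waist inequality for holomorphic maps in this way. We combine a version of it with the heat kernel comparison of Cheng et al. (1984). The new steps are a reference measure on the real answers built from complex fibers, and a resulting inequality between two noise levels that improves itself.

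### 1.1. Queries and Protection

The confidential data form a random vector $X\in\mathbb R^n$ whose law is known to the user. Several confidential fields can be stacked into one vector. Let $S$ be a finite set of real polynomials, chosen without looking at $X$, and let $S(X)$ be the list of their exact values.

A *basis* of $S$ is a maximal algebraically independent subset $q_1,\dots,q_k$. Its size $k$ is the *rank* of $S$, which equals the rank of the Jacobian of $S$ at a generic point. The *total degree* is
$$D:=d_1+\dots+d_k,\qquad d_j:=\deg q_j .$$
Any basis may be used. Bases form a matroid, so the greedy algorithm finds the least $D$.

Statistics computed from $S(X)$ reveal nothing further. For example, take $c$ disjoint groups of subjects and $f$ fields. The sums, sums of squares and cross products within the groups have $D\le cf(f+2)$. They determine every mean, variance, correlation and linear regression among the fields on every union of groups.

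Fix $\epsilon>0$ and $\delta\in(0,1]$. Entry $i$ is *exposed* to a user who knows $R$ if
$$\Pr\{X_i\in F\mid R\}>\delta\quad\text{for some interval }F\text{ of length }\epsilon. \tag{1}$$
This is the failure of the protection condition of Nunez et al., with the user's belief taken to be the true posterior.

Logarithms are natural. We write $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy and $|\cdot|$ for the Euclidean norm. The letters $G,G',\dots$ denote standard normal vectors that are independent of each other and of the data.

### 1.2. An Overview

Section 2 bounds the information in the exact answers. Section 3 converts these bounds into bounds on the number of exposed entries. Section 4 treats the complete hybrid, including users who already know some entries. Proofs are in the Appendix.

## 2. Design Stage: The Information in Exact Answers

An exact real answer generally carries infinite information about $X$, so information must be measured at a resolution. We do this with a blurred or rounded copy of $X$. The answers themselves are never blurred or rounded.

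### 2.1. Normal Data

Our main result is the following.

**THEOREM 1.** *Let $X\sim N(\mu,\tau^2I_n)$, and let $S$ have rank $k$ and total degree $D$. For every $\sigma>0$,*
$$I\big(S(X);\,X+\sigma G\big)\le\frac k2\log\Big(1+\frac{\tau^2}{\sigma^2}\Big)+7D. \tag{2}$$

For $k$ independent linear queries, the left side equals the first term on the right. Nonlinearity therefore costs at most $7D$ nats at every resolution. For queries of bounded degree and $\sigma\le\tau$, the bound is optimal up to a constant factor.

The next result compares the posterior itself with the prior. Let $\mathcal W(\lambda,\lambda')^2$ be the least value of $\mathbb E|Y-Y'|^2$ over all couplings of $Y\sim\lambda$ and $Y'\sim\lambda'$.

**THEOREM 2.** *Under the assumptions of Theorem 1:*

*(a) $\mathbb E\,\mathcal W\big(\mathrm{law}(X\mid S(X)),\,\mathrm{law}(X)\big)^2\le140\,\tau^2D$.*

*(b) If $X'$ is an independent copy of $X$, then*
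$$\mathbb E\,\mathrm{dist}\big(X',\{x\in\mathbb R^n:S(x)=S(X)\}\big)^2\le140\,\tau^2D .$$

*(c) Every estimate $\hat X$ computed from $S(X)$ satisfies $\mathbb E|X-\hat X|^2\ge\tau^2(n-30D)$.*

For comparison, $\mathbb E|X-X'|^2=2\tau^2n$. When $D$ is much smaller than $n$, an unrelated database can thus be adjusted slightly so that it gives exactly the published answers. Gromov's theorem provides one fiber at mean squared distance at most $\tau^2k$ for any continuous map to $\mathbb R^k$. Part (b) extends this conclusion, with $140D$ in place of $k$, to the fiber of a polynomial map through a random point.

Part (c) applies to every fixed design of noiseless polynomial measurements of degree at most $d$. It shows that $\Omega(n/d)$ of them are needed to reduce the mean squared error by a constant fraction.

### 2.2. Bounded Data and Order Queries

Normality and independence can be dropped at the price of a logarithm. Call $X$ *$K$-diffuse* if it has a density on $[0,1]^n$ and the conditional density of each entry, given all the others, is at most $K$. Independent uniform entries are $1$-diffuse.

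An *order query* returns the entry of a specified rank within a specified group. MAX and MIN are order queries, and a MEDIAN is computed from at most two. For an integer $L\ge2$, let $[X]_L:=(\lfloor LX_1\rfloor,\dots,\lfloor LX_n\rfloor)$.

**THEOREM 3.** *Let $X$ be $K$-diffuse. Let $R$ consist of the exact answers to a set of polynomial queries of total degree $D$ and to $h$ order queries, all fixed in advance. Put $\bar D:=D+h\ge1$. Then, for an absolute constant $C$,*
$$I\big(R;[X]_L\big)\le C\,\bar D\log(nKL\bar D). \tag{3}$$

Some continuity assumption on the data is necessary. On binary data, the single linear query $\sum_i2^{-i}x_i$ discloses every entry.

### 2.3. The Need for a Charge on the Degree

Bézout's theorem might suggest that a query of degree $d$ should cost only about $\log d$. It can cost much more.

**PROPOSITION 1.** *Let $X$ be uniform on $[0,1]^n$ and let $r\le n$. There is one polynomial $q$ of degree $O(r^2)$ such that, with probability at least $0.9$, a user who sees $q(X)$ recovers the leading binary digits of all of $X_1,\dots,X_r$. In particular, $I(q(X);[X]_2)\ge(0.9r-1)\log2$.*

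Repeating the construction on $k$ disjoint blocks gives $k$ queries of degree $d$ that reveal on the order of $k\sqrt d$ bits.

## 3. Stochastic Threat from Exact Answers

No bound in terms of rank and degree can protect every entry, since a query may simply be $x_1$. What can be bounded is the number of entries that lose protection.

**COROLLARY 1.** *Suppose the user knows the exact answers, or any function of them.*

*(a) In the setting of Theorem 1, if $\delta\ge10\epsilon/\tau$, the expected number of exposed entries is at most*
$$\frac3\delta\Big[\frac k2\log\Big(1+\frac{\tau^2}{\epsilon^2}\Big)+7D\Big]. \tag{4}$$

*(b) In the setting of Theorem 3, if $\delta\ge10K\epsilon$, it is at most $(2C/\delta)\,\bar D\log(nK\bar D/\epsilon)$.*

The conditions on $\delta$ are necessary up to a constant factor. The prior alone can give an interval of length $\epsilon$ a probability of order $\epsilon/\tau$ or $K\epsilon$.

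Let $p_i$ be the probability that entry $i$ is exposed, and let $\Lambda$ be the applicable bound. Then $\sum_ip_i\le\Lambda$, so $p_i\le\eta$ for all but $\Lambda/\eta$ entries. This exceptional set is determined by the queries and the prior before any data are seen. For normal data, the bound on its size does not grow with the database.

## 4. Consistent Perturbation

Let $X\sim N(\mu,\tau^2I_n)$. Nunez et al. obtain a consistent database by adding noise and projecting onto the databases that give the exact answers. With nonlinear queries this projection can be long. For example, if $\mu=0$ and the query is $\sum_ix_i^2$, then $X+\sigma G$ must be moved by about $\sqrt n\,(\sqrt{\tau^2+\sigma^2}-\tau)$. We therefore start from a perturbation that preserves the distribution of the data, in the spirit of Muralidhar et al. (1999).

**ALGORITHM 1.** Given $S$ and $\sigma>0$, put $v:=\tau^2\sigma^2/(\tau^2+\sigma^2)$.

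*Perturbation step:* Compute $Y:=X+\sigma G$ and
$$X^\circ:=\mu+\frac{\tau^2}{\tau^2+\sigma^2}(Y-\mu)+\sqrt v\,G'.$$

*Projection step:* Let $X^*$ be a point of $\{x:S(x)=S(X)\}$ nearest to $X^\circ$. Break ties by a measurable rule that uses only $S(X)$ and $X^\circ$.

*Release step:* Publish $X^*$ and answer all later queries from it.

The vector $X^\circ$ has the same law as $X$, and $\mathbb E|X^\circ-X|^2=2nv$. Every query in $S$ is answered exactly by $X^*$.

**THEOREM 4.** *Let $X\sim N(\mu,\tau^2I_n)$, and let $S$ have rank $k$ and total degree $D$.*

*(a) The cost of consistency satisfies $\mathbb E|X^*-X^\circ|^2\le140\,vD$.*

*(b) Suppose a user knows $X^*$ and the true entries in a fixed set $A$. Every estimate by this user satisfies*
$$\sum_{i\notin A}\mathbb E(X_i-\hat X_i)^2\ge v\,(n-|A|-30D).$$
*If $\delta\ge10\epsilon/\sqrt v$, the expected number of exposed entries outside $A$ is at most (4) with $\tau^2$ replaced by $v$.*

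A user who saw only $Y$ would have mean squared error $v$ on each entry. On that scale, the exact answers cost $O(D)$ records' worth of protection and $O(D)$ records' worth of adjustment. Part (b) holds for any rule that selects $X^*$ from $S(X)$ and $X^\circ$ alone. We do not claim that the nearest point can be found in polynomial time.

## 5. Conclusions and Further Work

For normal or diffuse data, the disclosure caused by exact polynomial answers is controlled by their total degree, however the answers are combined. For normal data the bound is free of the size of the database, and it also controls the cost of consistent perturbation.

Three questions remain open. The first is the correct charge for a query of degree $d$, which for diffuse data lies between $\sqrt d$ and $d$ up to logarithms. The second is whether similar bounds hold when queries are chosen after seeing earlier exact answers. Our proofs use that the list is fixed. The third is how to identify the exceptional entries of Section 3 efficiently.

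## Appendix

## A. Proof of Results

### A.1. Notation and Standard Facts

We may assume $k\ge1$. Fix a basis $Q=(q_1,\dots,q_k)$ and put
$$\Delta:=\prod_jd_j,\qquad N:=D-k,\qquad m:=n-k,\qquad B:=Q(X).$$
Note that $\log\Delta\le N\log2$.

Regard $Q$ as a map on $\mathbb C^n$. Let $\omega(z)$ be the vector of $k\times k$ minors of the Jacobian matrix $Q'(z)$, and let
$$J:=|\omega|=\det(Q'Q'^*)^{1/2}.$$
The entries of $\omega$ have degree at most $N$, and algebraic independence means that $\omega\not\equiv0$. In both of our models $\log J(X)$ is integrable (Carbery and Wright 2001).

Let $V_b:=\{z\in\mathbb C^n:Q(z)=b\}$. Call $b$ *regular* if $J>0$ on $V_b$. In that case $V_b$ is empty or a closed complex submanifold of complex dimension $m$. The other values lie in a proper algebraic subset of $\mathbb C^k$, so almost every $b\in\mathbb R^k$ is regular. Since $X$ has a density, so does $B$, and $B$ is regular almost surely.

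Integrals over submanifolds are taken with respect to surface measure. We use the area and coarea formulas (Federer 1969). We also use Bézout's inequality (Heintz 1983): the complex solution set of a polynomial system has at most as many irreducible components as the product of the degrees. In particular, this product bounds the number of nondegenerate solutions.

Let $W$ be a complex vector whose real and imaginary parts are independent standard normal vectors, independent of $X$. The density of $\sqrt t\,W$ is $g_t(z):=(2\pi t)^{-n}e^{-|z|^2/2t}$.

Finally, let $T$ be a random variable such that $B$ has a conditional density $p(\cdot\mid T)$, and let $\nu\ge0$ satisfy $\int_{\mathbb R^k}\nu\le1$. Nonnegativity of relative entropy gives
$$I(B;T)\le\mathbb E\log\frac{p(B\mid T)}{\nu(B)}=\mathbb E\log\big[p(B\mid T)J(X)\big]-\mathbb E\log\big[\nu(B)J(X)\big]. \tag{5}$$
In our applications, the first logarithm on the right has an integrable positive part and the second has an integrable negative part, so the splitting is legitimate.

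### A.2. Five Lemmas

**LEMMA 1.** *For almost every $b\in\mathbb R^k$, the list $S$ takes at most $\Delta$ values on $V_b$. Hence $I(S(X);T)\le I(B;T)+\log\Delta$ for every $T$.*

*Proof.* Each $q\in S$ satisfies an identity $\Phi(Q,q)\equiv0$ with $\Phi\ne0$. For almost every $b$, the polynomial $\Phi(b,\cdot)$ is nonzero. Then $q$ takes finitely many values on $V_b$, so it is constant on each irreducible component. There are at most $\Delta$ components. The chain rule gives the second claim. ∎

The next lemma is a Crofton-type estimate. Its case $k=1$ is the surface area bound of Kane (2011).

**LEMMA 2.** *Let $F:\mathbb R^p\to\mathbb R^k$ be polynomial, with components of degree at most $d_1,\dots,d_k$. Let $\gamma$ be a normal density with covariance $vI_p$. For every $b$,*
$$a(b):=\int_{\{F=b,\ \operatorname{rank}F'=k\}}\gamma\ \le\ \Delta\,(2\pi v)^{-k/2}.$$

*Proof.* By translation and scaling, assume that $\gamma$ is standard. Let $\Gamma$ be a $p\times(k+1)$ matrix of independent standard normal variables, and consider the map $u\mapsto F(\Gamma u)$ on the unit sphere $\mathbb S^k$.

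For fixed $u$, the vector $\Gamma u$ is standard normal and independent of the restriction of $\Gamma$ to $u^\perp$. Given $\Gamma u=x$, the mean absolute Jacobian determinant of the map at $u$ is therefore $c_kJ_F(x)$. Here $J_F:=\det(F'F'^T)^{1/2}$, and $c_k$ is the mean absolute determinant of a standard normal $k\times k$ matrix. This constant is the product of the means of chi variables with $1,\dots,k$ degrees of freedom, which gives $c_k\operatorname{vol}(\mathbb S^k)=2(2\pi)^{k/2}$.

The system $F(\Gamma u)=b$, $|u|^2=1$ has at most $2\Delta$ nondegenerate solutions. Apply the area formula and take expectations. For each Borel set $E\subset\mathbb R^k$ we obtain
$$2(2\pi)^{k/2}\int_{F^{-1}(E)}J_F\,\gamma\ \le\ 2\Delta\operatorname{vol}(E).$$
By the coarea formula, the integral equals $\int_Ea(b)\,db$. This proves the bound for almost every $b$.

If $\gamma$ is multiplied by a continuous cutoff with compact support in $\{\operatorname{rank}F'=k\}$, the corresponding fiber integral is continuous in $b$. Thus $a$ is lower semicontinuous, and the bound holds for every $b$. ∎

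We now construct the function $\nu$ for (5).

**LEMMA 3.** *Let $g$ be a mixture of the densities $g_t(\cdot-x)$, $x\in\mathbb R^n$. For regular $b\in\mathbb R^k$, define*
$$\nu(b):=\frac{(2\pi t)^{k/2}}{\Delta}\int_{V_b}\frac gJ. \tag{6}$$
*Then $\int_{\mathbb R^k}\nu\le1$.*

*Proof.* Let $M:=\{z\in\mathbb C^n:\operatorname{Im}Q(z)=0,\ J(z)>0\}$. The real polynomial map $\operatorname{Im}Q$ on $\mathbb R^{2n}$ has rank $k$ on $M$. Lemma 2, averaged over the mixture, gives $\int_Mg\le\Delta(2\pi t)^{-k/2}$.

We compute the coarea factor $J_M$ of $Q:M\to\mathbb R^k$. The tangent space of $M$ is $\{w:Q'w\in\mathbb R^k\}$. Put $H:=Q'Q'^*$. For $c\in\mathbb R^k$, the shortest solution of $Q'w=c$ is $Q'^*H^{-1}c$, and its squared length is $c^T\operatorname{Re}(H^{-1})c$. Hence $J_M=\det(\operatorname{Re}H^{-1})^{-1/2}$.

The matrix $\operatorname{Re}H^{-1}$ is the average of $H^{-1}$ and its complex conjugate. Concavity of $\log\det$ gives $\det\operatorname{Re}H^{-1}\ge\det H^{-1}$, that is, $J_M\le J$. By the coarea formula,
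$$\int_{\mathbb R^k}\int_{V_b}\frac gJ\,db\le\int_{\mathbb R^k}\int_{V_b}\frac g{J_M}\,db=\int_Mg.\qquad∎$$

The following lemma is our tool for bounding $\nu$ from below. Part (a) is the comparison of Cheng et al. (1984), and part (b) is a variant of the decomposition of Klartag (2018). We include the proof.

**LEMMA 4.** *Let $x\in V_b$ with $b$ regular, and let $t>0$. There are random vectors $Z\in V_b$ and $Z'\in\mathbb C^n$, whose joint law depends measurably on $x$, with the following properties.*

*(a) For every Borel function $\varphi\ge0$,*
$$\mathbb E\varphi(Z)\le(2\pi t)^k\int_{V_b}\varphi(z)\,g_t(z-x).$$

*(b) $Z'$ has the law of $x+\sqrt t\,W$. Moreover, $\mathbb E[Z'\mid Z]=Z$ and $\mathbb E|\operatorname{Re}(Z'-Z)|^2=kt$.*

*(c) $\mathbb E\log J(Z)\le\mathbb E\log J(x+\sqrt t\,W)$.*

*Proof.* On $\{J>0\}$, let $P(z)$ be the orthogonal projection onto $\ker Q'(z)$. It is smooth in $z$ and has real rank $2m$. Let $\beta,\beta'$ be independent standard Brownian motions in $\mathbb C^n=\mathbb R^{2n}$, and solve
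$$dZ_s=P(Z_s)\,d\beta_s,\qquad Z_0=x.$$

In Itô's formula for $Q(Z_s)$, the first-order term vanishes because $Q'P=0$. The second-order term also vanishes. Indeed, the range of $P$ has a real orthonormal basis made of pairs $e,ie$, and $Q''(e,e)+Q''(ie,ie)=0$. So the process stays in $V_b$. This set is closed and lies in $\{J>0\}$, and $P$ is bounded, so the solution exists for all time. Put
$$Z:=Z_t,\qquad Z':=Z+\int_0^t\big(I_n-P(Z_s)\big)\,d\beta'_s .$$

Lévy's characterization of Brownian motion gives the law of $Z'$. Given $\beta$, the vector $Z'-Z$ is centered Gaussian with mean squared length $2kt$, and its law is invariant under multiplication by $e^{i\theta}$. This proves (b). It also proves (c), because $\zeta\mapsto\log J(Z+\zeta(Z'-Z))$ is subharmonic, so its value at $0$ is at most its mean on the unit circle.

For (a), let $\kappa_r(y):=(2\pi r)^{-m}e^{-|y|^2/2r}=(2\pi r)^kg_r(y)$. For any real orthogonal projection $P$ of rank $2m$,
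$$\partial_r\kappa_r(y)-\tfrac12\operatorname{tr}\big(P\nabla^2\kappa_r(y)\big)=\frac{|y|^2-|Py|^2}{2r^2}\,\kappa_r(y)\ge0 .$$
Thus, for fixed $w$ and $\eta>0$, the process $\kappa_{t+\eta-s}(Z_s-w)$, $0\le s\le t$, is a nonnegative supermartingale. It follows that
$$\mathbb E\,\kappa_\eta(Z-w)\le\kappa_{t+\eta}(x-w).$$
Multiply by a continuous, compactly supported $\varphi(w)\ge0$ and integrate over $w\in V_b$. Since $V_b$ is smooth of real dimension $2m$, we have $\int_{V_b}\varphi(w)\kappa_\eta(z-w)\to\varphi(z)$ for each $z\in V_b$ as $\eta\to0$. Fatou's lemma proves (a) for these $\varphi$, and hence for all Borel $\varphi\ge0$. ∎

**LEMMA 5.** *If $X$ is standard normal, then*
$$\mathbb E\log J(X+\sqrt t\,W)\le\mathbb E\log J(X)+N\operatorname{arsinh}\sqrt t .$$

*Proof.* Let $f(\zeta):=\omega(X\cos\zeta+G\sin\zeta)$ and $\alpha:=\operatorname{arsinh}\sqrt t$. The function $e^{iN\zeta}f(\zeta)$ is a vector of polynomials in $w=e^{i\zeta}$. The logarithm of its norm is subharmonic in $w$, so its mean on $|w|=e^{-\alpha}$ is at most its mean on $|w|=1$. That is,
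$$\frac1{2\pi}\int_0^{2\pi}\log|f(\theta+i\alpha)|\,d\theta\le\frac1{2\pi}\int_0^{2\pi}\log|f(\theta)|\,d\theta+N\alpha .$$
For real $\theta$, the vectors $X_\theta:=X\cos\theta+G\sin\theta$ and $G_\theta:=-X\sin\theta+G\cos\theta$ are independent and standard normal. We have $f(\theta)=\omega(X_\theta)$ and
$$f(\theta+i\alpha)=\omega\big(\sqrt{1+t}\,X_\theta+i\sqrt t\,G_\theta\big).$$
The last argument has the law of $X+\sqrt t\,W$. Taking expectations finishes the proof. ∎

### A.3. Normal Data

**Proof of Theorem 1:** An affine change of variables preserves rank and degrees, so assume $\mu=0$ and $\tau=1$. Put $Y_s:=X+\sqrt s\,G$ and $\mathcal I(s):=I(B;Y_s)$. This quantity is finite, since it is at most $I(X;Y_s)$. Fix $s,t>0$. We apply (5) with $T=Y_s$ and with $\nu$ given by (6), where $g$ is the density of $X+\sqrt t\,W$.

*Step 1: the first term of (5).* Given $Y_s=y$, the vector $X$ has a normal density $\gamma_y$ with covariance $\frac s{1+s}I_n$. By the coarea formula and Lemma 2,
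$$\mathbb E\big[p(B\mid y)J(X)\mid Y_s=y\big]=\int p(b\mid y)\int_{V_b\cap\mathbb R^n}\gamma_y\ db\le\Delta\Big(\frac{2\pi s}{1+s}\Big)^{-k/2}.$$
Jensen's inequality gives
$$\mathbb E\log\big[p(B\mid Y_s)J(X)\big]\le\log\Delta-\frac k2\log\frac{2\pi s}{1+s}. \tag{7}$$

*Step 2: the second term of (5).* Given $X$, draw $(Z,Z')$ from Lemma 4 with $x=X$. Define
$$g^b(z):=\mathbb E[g_t(z-X)\mid B=b],\qquad\ell_b:=\log(g^b/g).$$
Apply Lemma 4(a) with $\varphi=g/(g^bJ)$, and average over $X$ given $B=b$. This yields
$$\mathbb E\Big[\frac{e^{-\ell_b(Z)}}{J(Z)}\ \Big|\ B=b\Big]\le(2\pi t)^k\int_{V_b}\frac gJ=\Delta(2\pi t)^{k/2}\,\nu(b).$$
By Jensen's inequality,
$$-\log\nu(B)\le\log\Delta+\frac k2\log(2\pi t)+\mathbb E\big[\ell_B(Z)+\log J(Z)\mid B\big]. \tag{8}$$

The function $\ell_b(z)$ depends only on $\xi=\operatorname{Re}z$. Explicitly,
$$\ell_b(z)=\frac n2\log\frac{1+t}t-\frac{|\xi|^2}{2t(1+t)}+\log\mathbb E\big[e^{\langle\xi,X\rangle/t-|X|^2/2t}\mid B=b\big].$$
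Its absolute value is at most a constant times $1+|\xi|^2+\mathbb E[|X|^2\mid B=b]$, so $\ell_B(Z)$ and $\ell_B(Z')$ are integrable. The last term in the display is convex in $\xi$. By Lemma 4(b), we have $\mathbb E[Z'\mid X,Z]=Z$ and $\mathbb E|\operatorname{Re}Z'|^2=\mathbb E|\operatorname{Re}Z|^2+kt$. Hence
$$\mathbb E\ell_B(Z)\le\mathbb E\ell_B(Z')+\frac k{2(1+t)}=\mathcal I(t)+\frac k{2(1+t)}. \tag{9}$$
The equality holds because $(X,\operatorname{Re}Z')$ has the law of $(X,Y_t)$, and $e^{\ell_b}$ is the ratio of the conditional and unconditional densities of $Y_t$. Finally, Lemmas 4(c) and 5 give
$$\mathbb E\log J(Z)\le\mathbb E\log J(X)+N\operatorname{arsinh}\sqrt t. \tag{10}$$

*Step 3: comparison of two noise levels.* Insert (7)–(10) into (5). The terms $\mathbb E\log J(X)$ cancel, leaving
$$\mathcal I(s)\le\mathcal I(t)+\frac k2\log\Big(1+\frac1s\Big)+c(t), \tag{11}$$
where
$$c(t):=\frac k2\log t+\frac k{2(1+t)}+2\log\Delta+N\operatorname{arsinh}\sqrt t .$$
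In particular, $c(3)\le0.68k+2.71N$.

*Step 4: absorbing $\mathcal I(t)$.* We use the following form of the logarithmic Sobolev inequality (Gross 1975; see Bakry et al. 2014, Chapter 5). For $0\le\rho\le1$, replacing a random vector $Y$ by $\rho Y+\sqrt{1-\rho^2}\,G'$ multiplies its relative entropy with respect to the standard normal law by at most $\rho^2$.

Apply this to $Y_1/\sqrt2$ conditionally on $B$, with $\rho^2=1/2$. The new vector has the conditional law of $Y_3/2$, so $\mathcal I(3)\le\mathcal I(1)/2$. By (11),
$$2\mathcal I(3)\le\mathcal I(1)\le\mathcal I(3)+\tfrac k2\log2+c(3).$$
Since $\mathcal I(3)$ is finite, $\mathcal I(3)\le0.35k+c(3)$.

Now use (11) with $t=3$ and $s=\sigma^2$, followed by Lemma 1. The left side of (2) exceeds $\frac k2\log(1+1/\sigma^2)$ by at most
$$0.35k+2c(3)+\log\Delta\le1.71k+6.12N\le7D.\qquad∎$$

**Proof of Theorem 2:** Again assume $\mu=0$ and $\tau=1$, and let $\gamma$ be the standard normal law. Let $\lambda_u$ be the conditional law of $e^{-u}X+\sqrt{1-e^{-2u}}\,G$ given $S(X)$. By Theorem 1,
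$$\Psi(u):=\mathbb E\,\mathrm{KL}(\lambda_u\|\gamma)\le\frac k2\log\Big(1+\frac1{2u}\Big)+7D .$$
Thus $\Psi(1)\le8D$, and $\Psi(2^{-j})\le(7+j)D$ for $j\ge1$.

The laws $\lambda_u$ follow the Ornstein–Uhlenbeck flow. Along this flow, the squared Wasserstein speed is at most the rate of decrease of relative entropy (Otto and Villani 2000). By the Cauchy–Schwarz inequality,
$$\mathcal W(\lambda_u,\lambda_{2u})^2\le u\,\mathrm{KL}(\lambda_u\|\gamma).$$
We also have $\mathcal W(\lambda_1,\gamma)^2\le2\,\mathrm{KL}(\lambda_1\|\gamma)$ (Talagrand 1996), and $\mathbb E\,\mathcal W(\lambda_0,\lambda_u)^2\to0$ as $u\to0$ by the obvious coupling. The triangle and Minkowski inequalities give
$$\big(\mathbb E\,\mathcal W(\lambda_0,\gamma)^2\big)^{1/2}\le\sqrt D\,\Big(4+\sum_{j\ge1}2^{-j/2}\sqrt{7+j}\Big)\le11.8\sqrt D .$$
This proves (a). Part (b) follows because $\lambda_0$ is carried by $\{x:S(x)=S(X)\}$.

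For (c), a law with mean $y$ has relative entropy at least $|y|^2/4$ with respect to $N(0,2I_n)$. Apply this to $X+G$ given $S(X)$. By Theorem 1,
$$\mathbb E\big|\mathbb E[X\mid S(X)]\big|^2\le4\big(\tfrac k2\log2+7D\big)\le30D .$$
The least mean squared error equals $n$ minus the left side. ∎

### A.4. Bounded Data

**Proof of Theorem 3:** Let $T:=[X]_L$. Let $U\in\{1,\dots,n\}^h$ list the positions at which the order statistics are attained. These positions are almost surely unique.

On the event $U=u$, the answers are the values of the polynomials in $S\cup\{x_{u_1},\dots,x_{u_h}\}$. Extend the basis of $S$ to a basis $Q_u$ of this set. Its total degree is at most $\bar D$. Attach the subscript $u$ to the objects of Section A.1, so that $k_u,N_u\le\bar D$ and $\Delta_u\le2^{\bar D}$, and put $B:=Q_U(X)$. By the chain rule and Lemma 1,
$$I(R;T)\le h\log n+\bar D\log2+I(B;T\mid U).$$
Let $\nu_u$ be given by (6) with $t=n$ and $g=g_n$. Applying (5) conditionally on $U$ gives
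$$I(B;T\mid U)\le\mathbb E\log\big[p(B\mid T,U)J_U(X)\big]-\mathbb E\log\big[\nu_U(B)J_U(X)\big]. \tag{12}$$

*Step 1: the first term of (12).* Let $f$ be the density of $X$. For a set $E$ of coordinates, let $f_{E^c}$ be the marginal density of the other coordinates. Integrating and iterating the diffuseness condition gives $f(x)\le K^{|E|}f_{E^c}(x_{E^c})$. Also, $J_u\le\sum_{|E|=k_u}|\omega_{u,E}|$, where $\omega_{u,E}$ is the minor with columns $E$.

Fix values $y,u$ of $T,U$. For fixed $x_{E^c}$, the area formula and Bézout's inequality give
$$\int p(Q_u(x)\mid y,u)\,|\omega_{u,E}(x)|\,dx_E\le\Delta_u .$$
Therefore
$$\mathbb E\big[p(B\mid y,u)J_u(X)\,\mathbf 1\{T=y,U=u\}\big]\le\sum_{|E|=k_u}\Delta_uK^{k_u}\Pr\{T_{E^c}=y_{E^c}\}.$$
Summing the last probability over $y$ gives at most $L^{k_u}$. Sum over $u$ as well and apply Jensen's inequality. The first term of (12) is at most
$$h\log n+\bar D\log(2nKL).$$

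*Step 2: the second term of (12).* Fix $u$ and $x\in[0,1]^n$ with $Q_u(x)$ regular, and draw $Z$ from Lemma 4 with $t=n$. Since $\mathbb EZ=x$,
$$\mathbb E\log\frac{g_n(Z)}{g_n(Z-x)}=-\frac{|x|^2}{2n}\ge-\frac12 .$$
Apply Lemma 4(a) with $\varphi(z)=g_n(z)/(g_n(z-x)J_u(z))$, then Jensen's inequality, then Lemma 4(c). We obtain
$$-\log\nu_u(Q_u(x))\le\log\Delta_u+\frac{k_u}2\log(2\pi n)+\frac12+\mathbb E\log J_u(x+\sqrt n\,W). \tag{13}$$

Let $\nabla^j\omega_u$ be the array of all partial derivatives of order $j$. Put $\rho_{j,u}:=|\nabla^{j+1}\omega_u|/|\nabla^j\omega_u|$, with $\rho_{j,u}:=0$ if the denominator vanishes identically. For almost every $x$ and all $w\in\mathbb C^n$, Taylor's formula gives
$$J_u(x+w)\le(1+|w|)^{\bar D}\max_{j\le\bar D}|\nabla^j\omega_u(x)|\le(1+|w|)^{\bar D}J_u(x)\prod_{j<\bar D}\max\{1,\rho_{j,u}(x)\}.$$
Also, $\mathbb E\log(1+\sqrt n\,|W|)\le\log(1+2n)$. In view of (13), the theorem will follow from
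$$\mathbb E\log\max\{1,\rho_{j,U}(X)\}\le2\log(1+6K\bar Dn^2). \tag{14}$$

*Step 3: proof of (14).* We first show that every nonzero vector $F$ of real univariate polynomials of degree at most $\bar D$ satisfies
$$\int_0^1\big(|F'|/|F|\big)^{1/2}\le6\bar D. \tag{15}$$
For a nonzero scalar polynomial $\phi$, we have $|\phi'(y)/\phi(y)|^{1/2}\le\sum_\zeta|y-\zeta|^{-1/2}$, where $\zeta$ runs over the roots with multiplicity. Each term has integral less than $3$ on $[0,1]$, so the integral for $\phi$ is at most $3\bar D$.

For a vector, take $\phi=\langle\theta,F\rangle$ with $\theta$ standard normal. At a point where $F$ and $F'$ are nonzero, the variables $\phi/|F|$ and $\phi'/|F'|$ are exchangeable. Hence $|\phi'/\phi|\ge|F'|/|F|$ with probability at least $1/2$. Averaging over $\theta$ proves (15).

Now fix all entries except the $i$th. As $x_i$ varies, the ordering of the entries, and hence $U$, takes at most $n$ values apart from ties. Apply (15) to $\nabla^j\omega_u$ along this line for each such $u$, and use the bound $K$ on the conditional density of $X_i$. With the same convention for identically zero denominators,
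$$\mathbb E\bigg(\frac{|\partial_i\nabla^j\omega_U(X)|}{|\nabla^j\omega_U(X)|}\bigg)^{1/2}\le6K\bar Dn .$$
Summing over $i$ gives $\mathbb E\rho_{j,U}(X)^{1/2}\le6K\bar Dn^2$. Jensen's inequality yields (14). Every term collected above is $O(\bar D\log(nKL\bar D))$, which proves (3). ∎

**Proof of Proposition 1:** Rescale the entries to $[-1,1]$, so that the leading digits become signs. Put $\eta:=1/(10r)$.

The function $y^{-1/2}$ is analytic and bounded by $\sqrt2/\eta$ inside the ellipse with foci $\eta^2$ and $1$ and left vertex $\eta^2/2$. This ellipse has Bernstein parameter at least $1+\eta$. Bernstein's theorem (Trefethen 2013, Theorem 8.2) states that a function bounded by $\Theta$ and analytic in the ellipse of parameter $\rho$ has an approximation of degree $l$ with error at most $2\Theta\rho^{-l}/(\rho-1)$ between the foci. Here the error is at most $3\eta^{-2}(1+\eta)^{-l}$.

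So some polynomial $\phi$ of degree $O(r^2)$ is within $3^{-r}$ of $y^{-1/2}$ on $[\eta^2,1]$. Define
$$q(x):=\sum_{i=1}^r3^{-i}x_i\,\phi(x_i^2).$$
With probability at least $0.9$, all of $|X_1|,\dots,|X_r|$ are at least $\eta$. In that case $q(X)$ is within $3^{-r}/2$ of $\sum_i3^{-i}\operatorname{sign}X_i$. Different sign patterns give sums at least $2\cdot3^{-r}$ apart, so the nearest such sum identifies all $r$ signs. The information bound is Fano's inequality. ∎

### A.5. Protection

**LEMMA 6.** *Let $R$, $\Omega$ and $T=(T_i)$ be random, and let $\alpha>0$. Let $\mathcal F$ be a family of subsets of $\mathbb R$ such that*
$$\Pr\{T_i\in F\mid\Omega,(T_j)_{j\ne i}\}\le\alpha/4\quad\text{for all }i\text{ and all }F\in\mathcal F.$$
*Suppose $R$ determines a set $E$ of indices and sets $F_i\in\mathcal F$ with $\Pr\{T_i\in F_i\mid R\}\ge\alpha$ for $i\in E$. Then $\mathbb E|E|\le2I(R;T\mid\Omega)/\alpha$.*

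*Proof.* Fix $R$ and $\Omega$, and let $\Phi(y)$ count the indices $i\in E$ with $y_i\in F_i$. Under the law of $T$ given $\Omega$ alone, successive conditioning shows that the mean of $e^\Phi$ is at most
$$\big(1+(e-1)\alpha/4\big)^{|E|}\le e^{\alpha|E|/2}.$$
The variational inequality $\int\Phi\,d\lambda\le\mathrm{KL}(\lambda\|\lambda')+\log\int e^\Phi d\lambda'$ now gives
$$\mathbb E[\Phi(T)\mid R,\Omega]\le\mathrm{KL}\big(\mathrm{law}(T\mid R,\Omega)\,\|\,\mathrm{law}(T\mid\Omega)\big)+\alpha|E|/2 .$$
Take expectations. The left side has mean at least $\alpha\,\mathbb E|E|$, and the relative entropy has mean $I(R;T\mid\Omega)$. ∎

**Proof of Corollary 1:** Apply Lemma 6 with $\Omega$ constant, $R$ the user's knowledge, and $E$ the set of exposed entries.

For (a), take $T=X+\epsilon G$. Extend each interval in (1) by $\epsilon$ at both ends. It then contains $T_i$ with conditional probability at least $\alpha:=2\delta/3$. A fixed interval of length $3\epsilon$ has prior probability at most $1.2\epsilon/\tau\le\alpha/4$, and the $T_i$ are independent. Theorem 1 and data processing bound $I(R;T)$, giving (4).

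For (b), take $T=[X]_L$ with $L=\lfloor1/\epsilon\rfloor$, and put $\alpha:=\delta$. Since $K\ge1$, we have $\epsilon\le1/10$, so $L\ge0.9/\epsilon$. An interval of length $\epsilon$ meets at most two grid cells. Given the other entries, two fixed cells have probability at most $2K/L\le\delta/4$. Apply Theorem 3 and data processing. ∎

**Proof of Theorem 4:** Given $Y$, the vectors $X$ and $X^\circ$ are independent and have the same normal law, with covariance $vI_n$. Part (a) is Theorem 2(b) applied conditionally on $Y$.

For (b), put $\Omega:=(Y,X^\circ,X_A)$. Given $\Omega$, the entries outside $A$ are independent and normal with variance $v$. The user's knowledge $R$ is a function of $\Omega$ and $S(X)$.

Substituting $X_A$ into the queries almost surely increases neither the rank nor the least total degree. To see this, take for each $q\in S$ a relation $\Phi(Q,q)\equiv0$ as in Lemma 1. Its leading coefficient in $q$, evaluated at $Q(x)$, is a nonzero polynomial in $x$, and it remains nonzero for almost every value of $x_A$. After substitution, every query is therefore still algebraic over the substituted $Q$. A subset of the substituted $Q$ is then a basis.

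Theorem 2(c), applied conditionally on $\Omega$, gives the bound on estimates. For the exposed entries, repeat the proof of Corollary 1(a) with this $\Omega$, with $T=X_{A^c}+\epsilon G''$, and with $v$ in place of $\tau^2$. Here $I(R;T\mid\Omega)\le I(S(X);T\mid\Omega)$, and Theorem 1 bounds the right side. ∎
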